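# Spurious Solutions and the Penalty Threshold for a Discretized Bilevel Semi-Infinite Program

Claude

*Autonomous unpublished manuscript*

We study the local solutions of a bilevel semi-infinite program when the lower-level index set is replaced by finer and finer finite subsets. The data are $C^3$, and we work near points where the lower level is nondegenerate in the sense of the reduction ansatz.

For a convex lower level, discretization replaces the curvature in the index variable by a sign condition, and local solutions converge to nonstationary points. Suppose that the index is scalar and the leader can move the $r$ active indices independently. Then, near a nondegenerate solution and for every sequence of grids, the local solutions converge to an $r$-dimensional manifold. For linear problems over a smooth, positively curved convex body, with linearly independent leader and follower costs in the follower's variable, random discretization makes the local solutions converge almost surely to the whole feasible set.

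Fuzzy value function conditions avoid this defect, even without convexity. They characterize stationarity if the penalty parameter $\rho$ and the mesh size $h$ satisfy $\rho\to\infty$ and $\rho h\to0$. The order $1/h$ of this threshold is sharp.

*Keywords:* Bilevel programming, semi-infinite programming, discretization, value function, partial calmness, optimality conditions.

*2020 Mathematics Subject Classification:* 90C34, 90C46, 90C31, 49J53.

## 1. Introduction

This paper concerns bilevel programs with infinitely many lower-level constraints, and their relation to the finite programs obtained by discarding all but finitely many of them. Passing to finite subproblems is the basic numerical method of semi-infinite programming. It is also a natural way to look for optimality conditions, because a finite subproblem may satisfy qualification conditions that the original problem lacks.

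The problem under study is

$$\min_{x,y}\ F(x,y)\quad\text{s.t. } y\in S(x),\tag{1}$$

where $x\in\mathbb R^n$ and $S(x)$ is the solution set of

$$\min_{y\in Y}\ f(x,y)\quad\text{s.t. } g(x,y,t)\le0\quad\forall t\in T.\tag{2}$$

Here $Y\subset\mathbb R^m$ is compact, $T$ is a compact subset of $\mathbb R^\ell$ or of a smooth $\ell$-dimensional manifold, and $F,f,g$ are of class $C^3$.

Ye and Zhu [17] derived optimality conditions for bilevel programs by exact penalization of the value function constraint, under partial calmness. Dinh, Mordukhovich and Nghia [5] extended this approach to infinitely many convex constraints. Jennane, Kalmoun and Lafhim [8] obtained fuzzy and exact conditions for nonconvex data and arbitrary index sets, again under partial calmness. That assumption is automatic for a finite lower level which is jointly linear in $(x,y)$, but it is restrictive otherwise [10, 17]. For finitely many constraints, limits as the penalty parameter or multiplier tends to infinity are studied in [2, 9].

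Discretization is well understood for single-level problems [3, 7, 11, 16]. Under the Mangasarian–Fromovitz condition (MFCQ), cluster points of KKT points of the finite problems are KKT points of the original problem. For bilevel programs, Royset [14] studies the stability of optimal values and global solutions under approximation. We know of no description of the limits of local solutions under discretization of $T$. These limits determine whether finite subproblems can be used to remove partial calmness from the results of [5, 8].

We describe them near regular points (Definition 3.1). At such a point, stationarity for (1) is a linear system in multipliers $w,\eta,d$. It includes the equations $A_id_i=B_iw$, where $A_i=-\nabla^2_{tt}g$ and $B_i=\nabla^2_{ty}g$ at the $i$-th active index. We call the point *sign-stationary* if the system holds with these equations weakened to $\langle d_i,B_iw\rangle\ge0$. Our results are as follows; the first three assume a convex lower level.

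- Under a qualification condition, limits of local solutions are sign-stationary. For $\ell=1$ this covers all local solutions. For $\ell\ge2$ it covers those whose basin is as wide as the mesh, under a definiteness assumption (Theorem 6.1).
- Conversely, consider a strictly sign-stationary point that is strictly locally optimal among feasible points with the same active indices. Under rank conditions it is a limit of local solutions. This holds for every sequence of grids if $\ell=1$, and almost surely for random grids in any dimension (Theorems 7.1 and 7.5).
- Consequently, a nondegenerate solution can spread into a manifold of limit points, and the local solutions of linear problems can fill the whole feasible set (Corollaries 7.6 and 7.7).
- The fuzzy conditions with penalty parameter $\rho$ and mesh size $h$ recover the leader's true gradient with error $O(1/\rho+\rho h)$ (Theorem 5.1). On random grids, the spurious solutions are already present when $\rho$ is of order $1/h$. Exact penalization requires at least this order, unless $\nabla_yF$ lies in the span of the active gradients (Corollary 5.2).

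The creation of local minimizers by small, fast oscillations is familiar from wiggly energies [1, 4], and our sign condition resembles C-stationarity [15]. Here the oscillation comes from the Voronoi geometry of the grid, and we identify it through an expansion of the discretized value function.

Section 2 collects the tools, and Section 3 sets up the discretized problems. Section 4 gives the expansion, and Section 5 treats the fuzzy conditions. Sections 6 and 7 contain the necessary and the sufficient conditions for limits of local solutions, followed by an example.

## 2. Preliminaries

We write $u=(x,y)$. For $F,f,g$, the symbol $\nabla$ without a subscript refers to $u$. The open ball of radius $R$ about the origin is $\mathbb B_R$. For a positive definite matrix $A$, put $|z|_A^2=\langle Az,z\rangle$, and let $\operatorname{dist}_A$ be the associated distance. The letters $c,C$ denote positive constants that may change from line to line.

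A closed set $P\subset\mathbb R^\ell$ is *relatively dense* if $\operatorname{dist}(\cdot,P)$ is bounded. Set limits are taken in the sense of Painlevé and Kuratowski. Every sequence of closed sets has a convergent subsequence, and convergence to a nonempty set implies locally uniform convergence of the distance functions [13, Chapter 4]. We say that $P^k\to P$ *inside* $\mathbb B_R$ if $\operatorname{Liminf}P^k$, $\operatorname{Limsup}P^k$ and $P$ have the same intersection with $\mathbb B_R$.

We use two facts about the limiting normal cone $N$.

**Lemma 2.1.** (i) [13, Theorems 6.12 and 6.14] *Let $\bar z$ locally minimize $\varphi$ subject to $\Theta(z)\in\Omega$, where $\varphi,\Theta$ are $C^1$ and $\Omega$ is closed. Then there is $(\lambda,\nu)\ne0$ with $\lambda\ge0$, $\nu\in N(\Theta(\bar z);\Omega)$ and $\lambda\nabla\varphi(\bar z)+\nabla\Theta(\bar z)^\top\nu=0$.*

(ii) [12, Theorem 2.1] *If $(d,\omega)$ is a limiting normal to the graph of a maximal monotone operator, then $\langle d,\omega\rangle\le0$.*

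## 3. The problem and its discretization

For a closed set $D\subset T$, let $G_D(x)$ and $S_D(x)$ be the feasible set and the solution set of (2) with $D$ in place of $T$. Let $\Sigma(D)$ be the set of local solutions of (1) with $S_D$ in place of $S$. A *discretization* is a sequence of finite sets $D_k\subset T$ converging to $T$. Put

$$V_D(x,s)=\min_{y\in G_D(x)}(f+sF)(x,y),\qquad \Phi_D(x)=\min_{y\in S_D(x)}F(x,y),$$

$$Q_D(x,s)=\frac{V_D(x,s)-V_D(x,0)}{s}\quad(s\ne0).$$

We omit the subscript when $D=T$. The penalized problem is

$$\min_{x,y}\ F(x,y)+\rho\big(f(x,y)-V_D(x,0)\big)\quad\text{s.t. } y\in G_D(x).\tag{3}$$

Its set of local solutions is $\Sigma(D,\rho)$. Minimizing over $y$ leaves the function $\Phi_{D,\rho}=Q_D(\cdot,1/\rho)$. We also set $\Sigma(D,\infty)=\Sigma(D)$ and $\Phi_{D,\infty}=\Phi_D$. A local minimizer of $\Phi_{D,\rho}$, together with a minimizing $y$, belongs to $\Sigma(D,\rho)$.

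The function $V_D(x,\cdot)$ is concave, and $V_D(x,s)\le V_D(x,0)+s\Phi_D(x)$. Therefore

$$Q_D(x,s_2)\le\Phi_{D,\rho}(x)\le Q_D(x,-s_1)\qquad\text{if } s_1,s_2>0,\ \ 1/s_2\le\rho\le\infty.\tag{4}$$

The following is the usual nondegeneracy hypothesis of the reduction ansatz [7].

**Definition 3.1.** A point $\bar u=(\bar x,\bar y)$ is *regular* if the following hold.

(a) $S(\bar x)=\{\bar y\}$ and $\bar y\in\operatorname{int}Y$.

(b) The active indices are $\bar t_1,\dots,\bar t_r\in\operatorname{int}T$, with $r\ge1$, and each $A_i=-\nabla^2_{tt}g(\bar u,\bar t_i)$ is positive definite.

(c) The vectors $\nabla_yg(\bar u,\bar t_i)$ are linearly independent, and their KKT multipliers $\gamma_i$ are positive.

(d) With $L=f+\sum_i\gamma_ig(\cdot,\bar t_i)$, $H_0=\nabla^2_{yy}L(\bar u)$ and $B_i=\nabla^2_{ty}g(\bar u,\bar t_i)$, the matrix

$$H=H_0+\sum_i\gamma_iB_i^\top A_i^{-1}B_i$$

is positive definite on $E=\{v:\langle\nabla_yg(\bar u,\bar t_i),v\rangle=0\ \forall i\}$.

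From now on $\bar u$ is regular. Fix disjoint closed coordinate balls $O_i\subset T$ about the $\bar t_i$, on which $\nabla^2_{tt}g$ is uniformly negative definite for $u$ near $\bar u$. Let $O_i'$ be the concentric balls of half the radius. For $u$ near $\bar u$, we have $g(u,\cdot)<0$ outside $\bigcup_iO_i'$. Put

$$D^i=D\cap O_i,\qquad h(D)=\max_i\max_{t\in O_i'}\operatorname{dist}(t,D^i).$$

We call $D$ *fine* if its Hausdorff distance to $T$ is sufficiently small.

Let $t_i(u)$ be the maximizer of $g(u,\cdot)$ on $O_i$, and let $\hat g_i(u)$ be the maximum. Then $t_i$ is $C^2$ and $\nabla\hat g_i(u)=\nabla g(u,t_i(u))$, so $\hat g_i$ is $C^3$. The system

$$\nabla_y\Big(f+sF+\sum_i\gamma_i\hat g_i\Big)=0,\qquad \hat g_i=0\quad(i=1,\dots,r)\tag{5}$$

has a nonsingular Jacobian in $(y,\gamma)$. It defines $C^2$ functions $y(x,s)$ and $\gamma(x,s)$ near $(\bar x,0)$. Set $\tau_i(x,s)=t_i(x,y(x,s))$, $\tau(x)=(\tau_i(x,0))_i$ and $u(x)=(x,y(x,0))$.

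**Lemma 3.2.** *Let $(x,s)$ be near $(\bar x,0)$, let $D$ be fine, and put $h=h(D)$.*

(i) *Let $y\in G_D(x)$ be near $\bar y$. Let $\upsilon\ge0$ be supported on finitely many indices of $D$ that are active at $(x,y)$, and suppose that*

$$\epsilon=\Big|\nabla_y(f+sF)(x,y)+\sum_t\upsilon_t\nabla_yg(x,y,t)\Big|$$

*is small. Then $0\le\hat g_i(x,y)\le Ch^2$, and every active $t'\in D^i$ satisfies*

$$|y-y(x,s)|+\Big|\sum_{t\in D^i}\upsilon_t-\gamma_i(x,s)\Big|+|t'-\tau_i(x,s)|\le C(h+\epsilon).$$

*Each $D^i$ contains an active index.*

(ii) *Every minimizer in $V_D(x,s)$ satisfies MFCQ, and it satisfies the hypotheses of* (i) *with $\epsilon=0$.*

**Proof.** (i) Feasibility at the point of $D^i$ nearest to $t_i(u)$ gives $\hat g_i(u)\le Ch^2$. For an active $t\in D^i$ we have

$$0=g(u,t)\le\hat g_i(u)-c|t-t_i(u)|^2,$$

so $|t-t_i(u)|\le Ch$. With $\mu_i=\sum_{t\in D^i}\upsilon_t$, it follows that

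$$\Big|\nabla_y\Big(f+sF+\sum_i\mu_i\hat g_i\Big)(u)\Big|\le\epsilon+Ch|\mu|.$$

By linear independence, $\mu$ is bounded and close to $\gamma$. Hence each $\mu_i$ is positive, each $D^i$ contains an active index, and $\hat g_i(u)\ge0$. Thus $(y,\mu)$ solves (5) with error $O(h+\epsilon)$. The inverse function theorem gives the estimate.

(ii) The point $y(x,s)$ is feasible for every $D$. By compactness and (a), the minimizers tend to $\bar y$ as $(x,s,D)\to(\bar x,0,T)$. By (c), a single direction in $y$ strictly decreases all nearly active constraints. So MFCQ holds, and finitely supported multipliers exist. □

Taking $D=T$ shows that $y(x,s)$ is the unique minimizer in $V(x,s)$. Hence $\partial_sV=F(x,y(x,s))$ and $\nabla_xV=\nabla_x(f+sF+\sum_i\gamma_i\hat g_i)$. Thus $V$ is $C^3$, and $\Phi=\partial_sV(\cdot,0)$ is $C^2$. For fine $D$, MFCQ makes $V_D$ continuous and $\Phi_D$ lower semicontinuous. Moreover $\Phi_D=\Phi+O(h(D))$.

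The points $u(x)$ near $\bar u$ are regular, and we keep the same balls $O_i$ for them. The objects of Definition 3.1 are also defined at $(x,y(x,s))$ for the objective $f+sF$, and they vary continuously. We use the further notation

$$p=\nabla\Phi,\quad b=\nabla_yF,\quad J_i=\nabla^2_{tu}g,\quad M_i=\nabla_x\tau_i,\quad \bar w=\partial_sy.$$

Unless another point is specified, all of these are evaluated at the reference point. The matrix $M=(M_i)_i:\mathbb R^n\to\mathbb R^{r\ell}$ describes how the leader moves the active indices. Differentiating (5) in $s$ gives

$$\bar w\in E,\qquad H\bar w+b\perp E,\qquad \partial_s\tau_i=A_i^{-1}B_i\bar w.\tag{6}$$

**Lemma 3.3.** *Let $\lambda\in\mathbb R$, $w\in E$ and $d_i\in\mathbb R^\ell$. The equation*

$$\lambda\nabla F(\bar u)+\nabla^2_{uy}L(\bar u)w+\sum_i\eta_i\nabla g(\bar u,\bar t_i)+\sum_i\gamma_iJ_i^\top d_i=0\tag{7}$$

*holds for some $\eta\in\mathbb R^r$ if and only if*

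$$\lambda p+\sum_i\gamma_iM_i^\top(A_id_i-B_iw)=0,\qquad \lambda b+H_0w+\sum_i\gamma_iB_i^\top d_i\perp E.\tag{8}$$

**Proof.** Let $U$ be the Jacobian of $u(\cdot)$ at $\bar x$. Differentiating $g=0$, $\nabla_tg=0$ and the KKT equation along $(u(x),\tau(x))$ gives

$$U^\top\nabla g(\bar u,\bar t_i)=0,\qquad J_iU=A_iM_i,\qquad U^\top\nabla^2_{uy}L\,w=-\sum_i\gamma_iM_i^\top B_iw.$$

The orthogonal complement of the vectors $\nabla g(\bar u,\bar t_i)$ is $\operatorname{im}U\oplus(\{0\}\times E)$. Testing (7) on these two subspaces gives the two parts of (8). □

In particular, $\bar u$ is *stationary*, meaning $p=0$, exactly when (7) holds with $\lambda=1$ and $A_id_i=B_iw$ for all $i$. In that case $w=\bar w$.

**Definition 3.4.** The point $\bar u$ is *sign-stationary* if (7) holds with $\lambda=1$, some $w\in E$, and

$$\langle d_i,B_iw\rangle\ge0\qquad(i=1,\dots,r).\tag{9}$$

It is *strictly sign-stationary* if all these inequalities can be made strict.

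The curvatures $A_i$ do not occur in this definition.

## 4. A second-order estimate for the marginal function

The discretization error of the optimal value is known to be of order $h^2$ [16]. We need its leading term.

**Theorem 4.1.** *Fix a sufficiently large $K$. For $(x,s)$ near $(\bar x,0)$, fine $D$ and small $h\ge h(D)$,*

$$V_D(x,s)=V(x,s)+\min_{v\in E,\ |v|\le Kh}\Big\{\tfrac12\langle Hv,v\rangle-\sum_i\gamma_ie_i(v)\Big\}+O(h^3),$$

*where $e_i(v)=\frac12\operatorname{dist}^2_{A_i}(\tau_i+A_i^{-1}B_iv,D^i)$. All coefficients are evaluated at $(x,s)$, and the remainder is uniform.*

**Proof.** Let $y=y(x,s)+v$ with $v=O(h)$. In this range $e_i=O(h^2)$, and $e_i$ has Lipschitz constant $O(h)$. Also $t_i(x,y)=\tau_i+A_i^{-1}B_iv+O(h^2)$. Both the maximizers of $g(x,y,\cdot)$ on $D^i$ and the nearest points defining $e_i(v)$ lie within $O(h)$ of $t_i(x,y)$. Taylor's formula therefore gives

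$$\max_{t\in D^i}g(x,y,t)=\hat g_i(x,y)-e_i(v)+O(h^3).\tag{10}$$

Expanding the Lagrangian in (5) gives

$$(f+sF)(x,y)=V(x,s)+\tfrac12\langle Hv,v\rangle-\sum_i\gamma_i\hat g_i(x,y)+O(h^3).\tag{11}$$

Suppose that $y$ attains $V_D(x,s)$. By Lemma 3.2, $|v|\le Ch$ and $\hat g_i=O(h^2)$, so $v$ is within $O(h^2)$ of $E$. Feasibility and (10) give $\hat g_i\le e_i(v)+O(h^3)$. Substituting in (11) and projecting $v$ onto $E$ proves the lower bound.

Conversely, let $v\in E$ with $|v|\le Kh$. By linear independence, there is $y=y(x,s)+v+O(h^2)$ with $\hat g_i(x,y)=e_i(v)-C'h^3$ for all $i$. For a large fixed $C'$, this point is feasible by (10). Then (11) proves the upper bound. □

In the rest of this section, and in Sections 6 and 7, we assume:

**(C)** The functions $f(x,\cdot)$ and $g(x,\cdot,t)$, $t\in T$, are convex.

A *pattern* is a tuple $P=(P_1,\dots,P_r)$ of closed, relatively dense subsets of $\mathbb R^\ell$. For $\zeta\in\mathbb R^n$, $v\in E$ and $\sigma\in\mathbb R$, define

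$$\Gamma_P(\zeta,v)=\tfrac12\langle Hv,v\rangle-\tfrac12\sum_i\gamma_i\operatorname{dist}^2_{A_i}(M_i\zeta+A_i^{-1}B_iv,P_i),$$

$$W_P(\zeta,\sigma)=\min_{v\in E}\{\Gamma_P(\zeta,v)+\sigma\langle b,v\rangle\},$$

$$q_P(\zeta,\sigma)=\langle p,\zeta\rangle+\frac{W_P(\zeta,\sigma)-W_P(\zeta,0)}{\sigma}\quad(\sigma\neq0).$$

A superscript $x$ means that the coefficients are taken at $u(x)$. Since $\Gamma^x_P$ is uniformly coercive in $v$, the function $W_P^x$ is continuous in $(x,\zeta,\sigma)$.

Put $z_i=A_iM_i\zeta+B_iv$ and $\psi_i(z)=\max_{t\in P_i}\{\langle t,z\rangle-\frac12|t|_{A_i}^2\}$. Up to a function of $\zeta$ alone,

$$\Gamma_P(\zeta,v)=\tfrac12\langle H_0v,v\rangle+\sum_i\gamma_i\big(\psi_i(z_i)-\langle M_i\zeta,B_iv\rangle\big).$$

By (C), this is convex in $v$. Its minimizers are characterized by

$$H_0v+\sum_i\gamma_iB_i^\top(\pi_i-M_i\zeta)\perp E\quad\text{for some }\pi_i\in\partial\psi_i(z_i).\tag{12}$$

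**Lemma 4.2.** *Given a pattern $P$ and a bounded set of pairs $(\zeta,\sigma)$, there is $R$ with the following property. Let $D_k$ be a discretization, let $x_k\to x$ with $x$ near $\bar x$, and let $h_k\downarrow0$. Suppose that*

$$h(D_k)=O(h_k),\qquad \frac{D_k^i-\tau_i(x_k)}{h_k}\to P_i\ \text{ inside }\mathbb B_R\quad(i=1,\dots,r).\tag{13}$$

*Then on the given set, for each $\sigma\ne0$ and uniformly in $\zeta$,*

$$\frac{Q_{D_k}(x_k+h_k\zeta,h_k\sigma)-\Phi(x_k)}{h_k}\to q_P^x(\zeta,\sigma).$$

**Proof.** It suffices to consider subsequences along which the rescaled grids converge to a pattern $P'$. By (6),

$$\tau_i(x_k+h_k\zeta,h_k\sigma)=\tau_i(x_k)+h_k(M_i\zeta+\sigma A_i^{-1}B_i\bar w)+o(h_k).$$

Apply Theorem 4.1 with $K$ large, and shift the rescaled variable $v$ by $\sigma\bar w$. Using (6) again, we obtain

$$h_k^{-2}(V_{D_k}-V)(x_k+h_k\zeta,h_k\sigma)\to W^x_{P'}(\zeta,\sigma)-\tfrac12\sigma^2\langle b,\bar w\rangle.$$

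Since $\partial_sV(\cdot,0)=\Phi$ and $\partial_s^2V(x,0)=\langle b,\bar w\rangle$, the required limit holds with $P'$ in place of $P$.

Choose $R_0$ so that $\Gamma^x_P(\zeta,v)-|\sigma\langle b,v\rangle|>0$ for $|v|\ge R_0$, for all relevant $x,\zeta,\sigma$. At $v=0$ we have $\Gamma_P^x\le0$. For $R$ large, depending only on $P$ and the given bounds, $\Gamma^x_{P'}=\Gamma^x_P$ on $|v|\le R_0$. By convexity, the minima defining $W_P^x$ and $W_{P'}^x$, at $\sigma$ and at $0$, are attained in this ball. Hence they agree. □

## 5. Fuzzy optimality conditions below the threshold

Convexity is not needed in this section. Let $y\in G_D(x)$, and let $\upsilon\ge0$ be supported on finitely many indices of $D$ active at $(x,y)$. Take finitely many $y_j\in S_D(x)$, with KKT multipliers $\upsilon^j$ and convex weights $\alpha_j$. The corresponding *residual* is

$$\Delta=\nabla F(x,y)+\rho\Big[\nabla\mathcal L(x,y,\upsilon)-\sum_j\alpha_j\nabla\mathcal L(x,y_j,\upsilon^j)\Big],$$

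where $\mathcal L(u,\upsilon)=f(u)+\sum_t\upsilon_tg(u,t)$. The equation $\Delta=0$ is the smooth form of the exact conditions in [8, Theorem 6.1]. The fuzzy version asks only that $\Delta$ be small.

For finite $D$, MFCQ implies that $V_D(\cdot,0)$ is locally Lipschitz, with Clarke subdifferential contained in the convex hull of the vectors $\nabla_x\mathcal L(x,y_j,\upsilon^j)$ [6]. Thus every local solution of (3) near $\bar u$ has a zero residual.

**Theorem 5.1.** *Let $\bar u$ be regular. For fine $D$, large finite $\rho$ and $(x,y)$ near $\bar u$, every residual $\Delta=(\Delta_x,\Delta_y)$ with $|\Delta_y|\le1$ satisfies*

$$|\Delta_x-\nabla\Phi(x)|\le C\big(\rho^{-1}+\rho\,h(D)+|\Delta_y|\big).\tag{14}$$

*Let $D_k$ be a discretization, and suppose that $\rho_k\to\infty$ and $\rho_kh(D_k)\to0$. Then $\bar u$ is stationary if and only if it is a limit of points with residuals tending to zero. In particular, $\bar u$ is stationary if it belongs to $\operatorname{Limsup}\Sigma(D_k,\rho_k)$.*

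**Proof.** Put $s=1/\rho$ and $h=h(D)$. Lemma 3.2, with $\epsilon=s|\Delta_y|$, gives

$$s\nabla_xF(x,y)+\nabla_x\mathcal L(x,y,\upsilon)=\nabla_xV(x,s)+O(h+s|\Delta_y|).$$

Likewise $\nabla_x\mathcal L(x,y_j,\upsilon^j)=\nabla_xV(x,0)+O(h)$. Since $V$ is $C^3$,

$$\nabla_xV(x,s)-\nabla_xV(x,0)=s\nabla\Phi(x)+O(s^2).$$

This proves (14) and the "if" part. For the converse, take $x_k=\bar x$ and a minimizer $y_k$ in $V_{D_k}(\bar x,1/\rho_k)$, with its multipliers. Then $\Delta_y=0$, and (14) gives $\Delta_x\to\nabla\Phi(\bar x)=0$. □

The term $1/\rho$ is the usual penalty error; compare [9]. The term $\rho h$ is the cost of discretization. The choice $\rho=h^{-1/2}$ gives total error $O(h^{1/2})$. Exact penalization lies outside the range of the theorem.

**Corollary 5.2.** *Suppose that $b$ is not orthogonal to $E$. Let $D$ be fine, and let $(x,y)\in\Sigma(D,\rho)$ be near $\bar u$, with $y\in S_D(x)$ and $\rho<\infty$. Then $\rho\,h(D)\ge c$. In particular, no finite penalty is exact at $\bar u$ when $D=T$.*

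**Proof.** The penalty term is nonnegative and vanishes at $(x,y)$, so this point remains a local solution when $\rho$ increases. Hence $y$ is a KKT point for $f+sF$ on $G_D(x)$ whenever $0\le s\le1/\rho$. By (6), $\bar w\ne0$. For all small $s$ in this range, Lemma 3.2 gives

$$\tfrac12s|\bar w|\le|y(x,s)-y(x,0)|\le Ch(D).$$

For fine $D$, this forces $1/\rho\le Ch(D)$. □

## 6. A necessary condition for limits of local solutions

Local solutions $(x_k,y_k)\in\Sigma(D_k)$ have *wide basins* if $F(x_k,y_k)=\Phi_{D_k}(x_k)$ and, for some fixed $\epsilon>0$, the point $x_k$ minimizes $\Phi_{D_k}$ on $x_k+\mathbb B_{\epsilon h(D_k)}$. We use the following qualification condition.

**(Q)** Conditions (7) and (9), with $\lambda=0$ and $w\in E$, imply $w=0$ and $d=0$.

If $M$ is surjective, (Q) holds even without (9). Indeed, (8) gives $A_id_i=B_iw$ and then $Hw\perp E$.

Condition (Q) also holds if $H_0$ is positive definite on $E$ and the vectors $\nabla g(\bar u,\bar t_i)$, together with the rows of the $J_i$, are linearly independent. To see this, test (7) with $(0,w)$.

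For $\ell=1$ we use the divided difference

$$g[u;t,t']=\int_0^1\partial_tg\big(u,t+\alpha(t'-t)\big)\,d\alpha.$$

Given $t_i,t_i'\in O_i$ and $z=(u,\mu,\theta)$ with $\mu,\theta\in\mathbb R^r$, define

$$\Theta_{t,t'}(z)=\begin{pmatrix}\nabla_yf(u)+\sum_i\big(\mu_i\nabla_yg(u,t_i)+\theta_i\nabla_yg[u;t_i,t_i']\big)\\ \big(g(u,t_i)\big)_i\\ \big(g[u;t_i,t_i'],\ \theta_i\big)_i\end{pmatrix}.$$

Multipliers $\upsilon_i,\upsilon_i'$ at $t_i,t_i'$ correspond to $\mu_i=\upsilon_i+\upsilon_i'$ and $\theta_i=\upsilon_i'(t_i'-t_i)$. As $t,t'\to\bar t$, the maps $\Theta_{t,t'}$ converge locally in $C^1$ to $\bar\Theta=\Theta_{\bar t,\bar t}$. At $\bar z=(\bar u,\gamma,0)$, the equation

$$\lambda\nabla_zF+\nabla\bar\Theta(\bar z)^\top\nu=0,\qquad \nu=\big(w,\eta,(\gamma_id_i,\omega_i)_i\big),\tag{15}$$

says exactly that $w\in E$, that $\omega_i=-B_iw$, and that (7) holds.

**Theorem 6.1.** *Let $\bar u$ be regular, and assume* (C) *and* (Q). *Let $D_k$ be a discretization, and let $u_k\in\Sigma(D_k)$ converge to $\bar u$. Then $\bar u$ is sign-stationary in each of the following cases:*

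(i) *$\ell=1$;*

(ii) *$H_0$ is positive definite on $E$ and the $u_k$ have wide basins.*

**Proof.** (i) By strict concavity, at most two indices of $D_k^i$ are active at $u_k$. Fix a lower-level multiplier. Let $t_i\in D_k^i$ be an index with positive weight. Let $t_i'$ be the other active index, or put $t_i'=t_i$ if there is none. These choices define a point $z_k$, and $z_k\to\bar z$ by Lemma 3.2.

Let $\Omega_i$ be the graph of the normal cone map of $(-\infty,0]$, $[0,\infty)$ or $\mathbb R$, according as $t_i'>t_i$, $t_i'<t_i$ or $t_i'=t_i$. Every $z$ near $z_k$ with

$$\Theta_{t,t'}(z)\in\{0\}\times\{0\}\times\prod_i\Omega_i$$

gives a KKT point of the discretized lower level. By (C), it gives a feasible point of the bilevel problem. Hence $z_k$ locally minimizes $F$ under this inclusion.

Apply Lemma 2.1, normalize the multipliers, and pass to the limit. We obtain a nonzero solution of (15) with $\lambda\ge0$ and $d_i\omega_i\le0$, which is (9). If $\lambda=0$, then (Q) gives $w=0$ and $d=0$, and therefore $\omega=0$ and $\eta=0$. Thus $\lambda>0$.

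(ii) Put $h_k=h(D_k)$. Along a subsequence, the rescaled grids in (13) converge to a pattern $P$. By (4) and Lemma 4.2,

$$q_P(0,\sigma)\le q_P(\zeta,-\sigma)\qquad(|\zeta|<\epsilon,\ \sigma>0).$$

The function $\Gamma_P(\zeta,\cdot)$ is strongly convex, with a unique minimizer $v(\zeta)$. Hence $\partial_\sigma W_P(\zeta,0)=\langle b,v(\zeta)\rangle$. Letting $\sigma\downarrow0$, we see that $\zeta=0$ locally minimizes $\langle p,\zeta\rangle+\langle b,v(\zeta)\rangle$.

Regard this as a problem in $(\zeta,v,\pi)\in\mathbb R^n\times E\times\mathbb R^{r\ell}$ with the constraints (12). Lemma 2.1 provides multipliers $\lambda\ge0$ and $w\in E$, and normals $(d_i,\omega_i)$ to $\operatorname{gph}\partial\psi_i$, not all zero, for which the linear function

$$\lambda\big(\langle p,\zeta\rangle+\langle b,v\rangle\big)+\langle H_0v,w\rangle+\sum_i\gamma_i\big(\langle\pi_i-M_i\zeta,B_iw\rangle+\langle d_i,z_i\rangle+\langle\omega_i,\pi_i\rangle\big)$$

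vanishes identically. The coefficients of $\pi_i$ give $\omega_i=-B_iw$, so (9) holds. The coefficients of $\zeta$ and $v$ give (8). Again $\lambda>0$ by (Q). □

## 7. Existence of spurious solutions

By (8), a sign-stationary point satisfies $p\perp\ker M$. For the converse of Theorem 6.1 we strengthen this consequence to:

**(F)** The point $\bar x$ is a strict local minimizer of $\Phi$ on the fiber $\{x:\tau(x)=\bar t\}$.

This holds automatically if $M$ is injective. We first show that for a scalar index no choice of grids avoids the spurious limits.

**Theorem 7.1.** *Let $\ell=1$, and let $\bar u$ be regular and strictly sign-stationary. Assume* (C), (F), *and that $M$ is surjective. Then $\bar u\in\operatorname{Liminf}\Sigma(D_k)$ for every discretization.*

**Proof.** Let $\nu$ solve (15) with $\lambda=1$ and $d_iB_iw>0$. Choose $t_i\in D_k^i$ tending to $\bar t_i$. Let $t_i'$ be the neighboring grid point with $d_i(t_i'-t_i)>0$, and write $\Theta_k=\Theta_{t,t'}$.

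*The candidate.* Since $M$ is surjective, (15) with $\lambda=0$ has only the zero solution. Thus $\nabla\bar\Theta(\bar z)$ is surjective. On a small closed ball about $\bar z$, and for large $k$, we therefore have

$$\operatorname{dist}\big(z,\Theta_k^{-1}(0)\big)\le C|\Theta_k(z)|.\tag{16}$$

The zeros of $\bar\Theta$ near $\bar z$ are the points $(u(x),\gamma(x,0),0)$ with $\tau(x)=\bar t$. By (F), we may assume that $\bar z$ is the unique minimizer of $F$ among its zeros in the ball. Let $z_k=(u_k,\mu_k,0)$ minimize $F$ among the zeros of $\Theta_k$ in the ball. Then $z_k\to\bar z$, by (16) and compactness.

The strictly concave function $g(u_k,\cdot)$ on $O_i$ vanishes at the consecutive grid points $t_i,t_i'$. It is therefore negative at all other points of $D_k^i$. Thus $u_k$ is a lower-level KKT point, with positive multipliers at the $t_i$ and zero multipliers at the $t_i'$. By (C), $u_k\in\operatorname{gph}S_{D_k}$.

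*Nearby feasible points.* The multiplier at $u_k$ is unique for large $k$. Otherwise, subtracting two multipliers, normalizing and passing to the limit gives $(\alpha,\theta)\ne0$ with

$$\sum_i\big(\alpha_i\nabla_yg(\bar u,\bar t_i)+\theta_iB_i^\top\big)=0,\qquad d_i\theta_i\ge0.$$

Testing with $w$ gives $\theta=0$, and linear independence then gives $\alpha=0$, a contradiction.

Fix a large $k$. Multipliers at points $u\in\operatorname{gph}S_{D_k}$ near $u_k$ are bounded, and hence close to this unique multiplier. So each $t_i$ remains active. The corresponding $z$ is close to $z_k$, the first two components of $\Theta_k(z)$ vanish, and

$$d_i\,g[u;t_i,t_i']\le0,\qquad d_i\theta_i\ge0.$$

It follows that $\langle\nu,\Theta_k(z)\rangle\le-c|\Theta_k(z)|$, with $c$ independent of $k$.

*Optimality.* Let $\hat z$ be a zero of $\Theta_k$ nearest to $z$. By (15), the gradient of $F+\langle\nu,\Theta_k\rangle$ has norm at most $c/C$ near $z_k$ when $k$ is large. Using (16),

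$$F(z)-F(\hat z)\ge c|\Theta_k(z)|-(c/C)|z-\hat z|\ge0.$$

Since $F(\hat z)\ge F(z_k)$, we conclude that $u_k\in\Sigma(D_k)$. □

In higher dimensions the shape of the grid matters. Fix a subspace $Z$ complementary to $\ker M$.

**Definition 7.2.** A pattern $P$ is a *well* at $\bar x$ if there are $\epsilon,\sigma_1,\sigma_2>0$ such that

$$q_P(0,-\sigma_1)<q_P(\zeta,\sigma_2)\qquad\text{for all }\zeta\in Z,\ |\zeta|=\epsilon.\tag{17}$$

If $M$ has constant rank near $\bar x$, a well at $\bar x$ is also a well at all nearby points, by continuity.

**Lemma 7.3.** *Let $w\in E$ and $d$ satisfy* (8) *with $\lambda=1$, and let $P$ be a pattern. Suppose that for each $i$ there is a point $o_i$ whose $A_i$-nearest points $t_{i0},t_{i1},\dots$ in $P_i$ are finite in number and isolated in $P_i$. Suppose also that the vectors $e_{ij}=t_{ij}-t_{i0}$, $j\ge1$, satisfy*

$$\langle e_{ij},B_iw\rangle>0,\qquad d_i\in\operatorname{int}\operatorname{cone}\{e_{ij}:j\ge1\}.\tag{18}$$

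*Then suitable translates of the sets $P_i$ form a well.*

**Proof.** Let $v^0\in E$ solve

$$Hv^0+\sum_i\gamma_iB_i^\top(t_{i0}-o_i)\perp E.$$

Translate each $P_i$, together with $o_i$, so that $o_i=A_i^{-1}B_iv^0$. Then (12) holds at $(0,v^0)$ with $\pi_i=t_{i0}$.

*Step 1.* Let $(\zeta,v)$ be near $(0,v^0)$ and satisfy (12). Put $\delta v=v-v^0$. We claim that

$$\langle p,\zeta\rangle+\langle b,\delta v\rangle\le0\quad\Longrightarrow\quad\delta v=0,\ \ M\zeta=0.\tag{19}$$

Set $\delta z_i=A_iM_i\zeta+B_i\delta v$ and $\delta\pi_i=\pi_i-t_{i0}$. Near $A_io_i$, only the points $t_{ij}$ can attain the maximum defining $\psi_i$. So $\pi_i$ is a convex combination of those $t_{ij}$ that attain it. Subtracting the two instances of (12) gives

$$H_0\delta v+\sum_i\gamma_iB_i^\top(\delta\pi_i-M_i\zeta)\perp E.\tag{20}$$

Testing with $w$ shows that $\sum_i\gamma_i\langle\delta\pi_i,B_iw\rangle$ is small. By (18), the weights of the $t_{ij}$ with $j\ge1$ are small. Hence $t_{i0}$ has positive weight and attains the maximum, which means that $\langle e_{ij},\delta z_i\rangle\le0$ for all $j$. Using (18) again,

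$$\langle\delta\pi_i,B_iw\rangle\ge c|\delta\pi_i|,\qquad -\langle d_i,\delta z_i\rangle\ge c|\delta z_i|.$$

On the other hand, (8) and (20) yield

$$\langle p,\zeta\rangle+\langle b,\delta v\rangle=\sum_i\gamma_i\big(\langle\delta\pi_i,B_iw\rangle-\langle d_i,\delta z_i\rangle\big).$$

If the left side is nonpositive, then $\delta\pi=0$ and $\delta z=0$. Thus $M_i\zeta=-A_i^{-1}B_i\delta v$, and (20) becomes $H\delta v\perp E$. This proves (19).

*Step 2.* For all small nonzero $\zeta\in Z$, every minimizer $v$ of $\Gamma_P(\zeta,\cdot)$ satisfies

$$\langle p,\zeta\rangle+\langle b,v\rangle>\langle b,v^0\rangle.\tag{21}$$

Otherwise there are violating pairs $(\zeta_j,v_j)\to(0,v)$. The limit $v$ minimizes $\Gamma_P(0,\cdot)$ and satisfies $\langle b,v-v^0\rangle\le0$. By convexity, the same holds on the segment from $v^0$ to $v$, so (19) forces $v=v^0$. Then (19) applies to $(\zeta_j,v_j)$ and gives $M\zeta_j=0$, a contradiction.

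*Step 3.* Fix a small sphere $|\zeta|=\epsilon$ in $Z$. If $\sigma>0$ and $v_\sigma$ attains $W_P(\zeta,\sigma)$, then $q_P(\zeta,\sigma)\ge\langle p,\zeta\rangle+\langle b,v_\sigma\rangle$. By (21) and compactness, there is $\sigma_2>0$ with $q_P(\zeta,\sigma_2)>\langle b,v^0\rangle$ on the sphere. For small $\sigma_1>0$, continuity gives

$$\langle p,\zeta\rangle+\frac{W_P(\zeta,\sigma_1+\sigma_2)-W_P(\zeta,\sigma_1)}{\sigma_2}>\langle b,v^0\rangle\ge q_P(0,\sigma_1).\tag{22}$$

Put $P_i'=P_i-\sigma_1A_i^{-1}B_i\bar w$. Shifting $v$ by $\sigma_1\bar w$ and using (6), we find

$$W_{P'}(\zeta,\sigma)=W_P(\zeta,\sigma+\sigma_1)-\sigma\sigma_1\langle b,\bar w\rangle+\text{const}.$$

Hence (22) implies (17) for $P'$. □

**Proposition 7.4.** *Assume* (C), (F), *and that $M$ has constant rank near $\bar x$. Let $P$ be a well at $\bar x$. Then there is $R$ with the following property. If a discretization satisfies* (13) *for some $x_k\to\bar x$ and $h_k\downarrow0$, and if $1/(\sigma_2h_k)\le\rho_k\le\infty$, then*

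$$\bar u\in\operatorname{Liminf}\Sigma(D_k,\rho_k).$$

*For $\rho_k=\infty$, the approximating local solutions can be chosen with wide basins.*

**Proof.** By the constant rank theorem there are $C^2$ coordinates $x=X(a,e)$, with $X(0,0)=\bar x$, in which $\tau$ depends only on $a$. We can arrange that $\partial_aX(0,0)$ is an isometry onto $Z$. Let $a_k$ be the first coordinate of $x_k$.

By continuity, there are $\epsilon'<\epsilon$ and a small $\epsilon_0>0$ such that

$$q_P^{X(0,e)}(0,-\sigma_1)<q_P^{X(0,e)}\big(\partial_aX(0,e)a,\sigma_2\big)$$

whenever $\epsilon'\le|a|\le\epsilon$ and $|e|\le\epsilon_0$. Take $R$ from Lemma 4.2. Since $\tau(X(a_k,e))=\tau(x_k)$, that lemma applies along every convergent sequence of values of $e$. Hence, for large $k$ and all such $(a,e)$,

$$Q_{D_k}\big(X(a_k,e),-\sigma_1h_k\big)<Q_{D_k}\big(X(a_k+h_ka,e),\sigma_2h_k\big).$$

Write $\Phi_k=\Phi_{D_k,\rho_k}$. By (4),

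$$\Phi_k\big(X(a_k,e)\big)<\Phi_k\big(X(a_k+h_ka,e)\big).\tag{23}$$

Minimize the lower semicontinuous function $\Phi_k$ over the compact tube

$$\{X(a_k+h_ka,e):|a|\le\epsilon,\ |e|\le\epsilon_0\}.$$

By (23), a minimizer has $|a|<\epsilon'$. By (4) and Theorem 4.1, $\Phi_k\to\Phi$ uniformly near $\bar x$, so (F) forces the coordinate $e$ of the minimizer to tend to zero. These minimizers therefore converge to $\bar x$, and they minimize $\Phi_k$ on balls of radius $ch_k$. The corresponding values of $y$ tend to $\bar y$ by Lemma 3.2. □

A *random discretization* consists of the first $k$ terms of an independent, identically distributed sequence in $T$. We require its law to have support $T$ and, on $\operatorname{int}T$, a density that is locally bounded above and below by positive constants.

**Theorem 7.5.** *Let $\bar u$ be regular, let $D_k$ be a random discretization, and put $\rho_k^*=(k/\log k)^{1/\ell}$.*

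(i) *Suppose that $\rho_k\to\infty$ and $\rho_k/\rho_k^*\to0$. If $\bar u$ is not stationary, then almost surely $\bar u\notin\operatorname{Limsup}\Sigma(D_k,\rho_k)$.*

(ii) *Assume* (C) *and* (F). *Suppose that $\bar u$ is strictly sign-stationary, that $M$ has constant rank near $\bar x$, and that $M_i\ne0$ for all $i$. Then there is a constant $K$ such that, almost surely,*

$$\bar u\in\operatorname{Liminf}\Sigma(D_k,\rho_k)\quad\text{whenever } K\rho_k^*\le\rho_k\le\infty.$$

*For $\rho_k=\infty$, the approximating local solutions can be chosen with wide basins.*

**Proof.** Almost surely $D_k\to T$. Cover the balls $O_i'$ by $O(k)$ cubes of side $C/\rho_k^*$. For large $C$, the probabilities that some cube contains no sample point are summable. Hence $h(D_k)=O(1/\rho_k^*)$ almost surely, and (i) follows from Theorem 5.1.

For (ii), use $\langle d_i,B_iw\rangle>0$ to choose a basis $e_{i1},\dots,e_{i\ell}$ of vectors close to $d_i$ that satisfies (18). Let $P_i$ consist of $0$, these vectors, and the points of $\mathbb Z^\ell$ outside the closed $A_i$-ball circumscribed about them. Lemma 7.3 gives a translated pattern, again denoted by $P$, which is a well. Let $R$ be given by Proposition 7.4, and put

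$$h_k=(\kappa\log k/k)^{1/\ell},$$

with $\kappa>0$ to be chosen.

Choose $a\in\mathbb R^n$ with $M_ia\ne0$ for all $i$, and consider the sites $x^j=\bar x+jh_ka$ for $1\le j\le h_k^{-1/2}$. After multiplying $a$ by a large constant, the balls $\tau_i(x^j)+h_k\mathbb B_R$ are pairwise disjoint for large $k$.

Fix a small $\delta>0$. Call a site *good* if, for every $i$, the part of $(D_k^i-\tau_i(x^j))/h_k$ in $\mathbb B_R$ is within Hausdorff distance $\delta$ of the finite set $P_i\cap\mathbb B_R$.

First let the sample size be Poisson with mean $k$. Different sites are then independent. At a given site, the probability that all the required $\delta$-neighborhoods are occupied tends to one, uniformly over the sites, because $kh_k^\ell\to\infty$. Independently, the remaining parts of the $r$ balls are empty with probability at least $k^{-C\kappa R^\ell}$.

Choose $\kappa$, independently of $\delta$, so that $C\kappa R^\ell\le1/(4\ell)$. For large $k$ there are at least $k^{1/(3\ell)}$ sites. The probability that none is good is therefore at most

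$$\exp\big(-\tfrac12k^{1/(12\ell)}\big).$$

Conditioning on the sample size being exactly $k$ multiplies this bound by at most $C\sqrt k$. The resulting bounds are summable.

By the Borel–Cantelli lemma, almost surely there is a good site for all large $k$. Let $\delta$ tend to zero along a sequence and make a diagonal choice of sites. This gives $x_k\to\bar x$ satisfying (13). Proposition 7.4 applies with $K=1/(\sigma_2\kappa^{1/\ell})$. □

Thus the condition $\rho h\to0$ in Theorem 5.1 cannot be relaxed to boundedness of $\rho h$. The next two results show how large the set of spurious limits is.

**Corollary 7.6.** *Assume* (C). *Let $\bar u$ be regular, with $\nabla\Phi(\bar x)=0$ and $\nabla^2\Phi(\bar x)$ positive definite. Suppose that $M$ is surjective and $B_i\bar w\ne0$ for all $i$. In a sufficiently small neighborhood of $\bar u$, the set*

$$\mathcal M=\{u(x):\nabla\Phi(x)\in\operatorname{im}M(x)^\top\}$$

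*is a $C^1$ manifold of dimension $r\ell$ whose only stationary point is $\bar u$. In this neighborhood the following hold.*

(i) *If $\ell=1$, then $\operatorname{Liminf}\Sigma(D_k)=\operatorname{Limsup}\Sigma(D_k)=\mathcal M$ for every discretization.*

(ii) *For a random discretization, each point of $\mathcal M$ is almost surely a limit of local solutions with wide basins.*

(iii) *Let $D_k$ be a discretization with $D_k^i=O_i\cap h_k\Lambda_i$, where the $\Lambda_i$ are fixed lattices. Suppose that $\langle B_i\bar w,\cdot\rangle$ has a unique maximizer on the $A_i$-Voronoi cell of $0$ in $\Lambda_i$. Then, for a neighborhood depending on the lattices, each point of $\mathcal M$ is a limit of local solutions with wide basins.*

*If $H_0$ is positive definite on $E$, no point of the neighborhood outside $\mathcal M$ is a limit of local solutions with wide basins.*

**Proof.** In the coordinates of Proposition 7.4, $\mathcal M$ is given by $\partial_e(\Phi\circ X)=0$, and $\partial_e^2(\Phi\circ X)$ is positive definite. Hence $\mathcal M$ is a $C^1$ manifold of dimension $r\ell$, and (F) holds at all its points. The stationary point $\bar x$ is isolated, because its Hessian is nonsingular.

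At a point of $\mathcal M$, write $p+M^\top\xi=0$. Define $w\in E$ and $d$ by

$$Hw+b+\sum_iB_i^\top A_i^{-1}\xi_i\perp E,\qquad d_i=A_i^{-1}(B_iw+\xi_i/\gamma_i).$$

Then (8) holds with $\lambda=1$. As the point tends to $\bar u$, we have $\xi\to0$ and

$$\langle d_i,B_iw\rangle\to\langle A_i^{-1}B_i\bar w,B_i\bar w\rangle>0.$$

So the nearby points of $\mathcal M$ are strictly sign-stationary. Conversely, (8) shows that every nearby sign-stationary point lies in $\mathcal M$. By Lemma 3.2, all nearby cluster points of local solutions have the form $u(x)$. Theorems 6.1, 7.1 and 7.5 now give everything except (iii).

For (iii), let $o_i$ be the maximizing vertex of the Voronoi cell, and let $0,e_{i1},e_{i2},\dots$ be its nearest lattice points. The normal cone of the cell at $o_i$ is generated by the vectors $A_ie_{ij}$. Uniqueness of the maximizer therefore gives

$$A_i^{-1}B_i\bar w\in\operatorname{int}\operatorname{cone}\{e_{ij}\}.$$

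By translation invariance of the lattice, $o_i-e_{ij}$ also belongs to the cell. Hence $\langle e_{ij},B_i\bar w\rangle>0$.

By Lemma 7.3, suitable translates of the lattices form a well at $\bar x$, and thus at every nearby $x$. Since $\tau$ is a submersion, we can choose $x_k\to x$ so that the rescaled grids in (13) coincide with these translates on balls of radius tending to infinity. Proposition 7.4 completes the proof. □

**Corollary 7.7.** *Let $\mathcal K\subset\mathbb R^{n+m}$ be a convex body whose support function $\sigma_{\mathcal K}$ is $C^3$ on the unit sphere $T$, with positive principal radii of curvature. Let*

$$g(u,t)=\langle t,u\rangle-\sigma_{\mathcal K}(t),\qquad f=\langle b_0,y\rangle,\qquad F=\langle a,x\rangle+\langle b,y\rangle,$$

*where $b_0$ and $b$ are linearly independent. Let $Y$ be a box whose interior contains the projection of $\mathcal K$ to $\mathbb R^m$. Then, for a random discretization, $\Sigma(D_k)$ converges almost surely to the whole feasible set $\operatorname{gph}S$.*

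**Proof.** Let $\bar x$ be interior to the projection of $\mathcal K$ to $\mathbb R^n$. The body is smooth and strictly convex, so the follower has a unique solution, with a single active index $\bar t$. The $y$-component of $\bar t$ is nonzero, and its multiplier $\gamma$ is positive.

Use a chart whose differential at $\bar t$ is the identity on $\bar t^\perp$. Then $A$ is the positive definite matrix of radii of curvature, and $J$ is the orthogonal projection onto $\bar t^\perp$. Moreover $E=b_0^\perp$, and $Bw=(0,w)$ for $w\in E$. Hence $\bar u$ is regular. Since $AM=JU=U$, the matrix $M$ is injective, and (F) holds.

With $\lambda=1$, equation (7) reads $(a,b)+\eta\bar t+\gamma d=0$. It always has a solution with $d\in\bar t^\perp$, and

$$\gamma\langle d,Bw\rangle=-\langle b,w\rangle.$$

Since $b$ is not parallel to $b_0$, this is positive for some $w\in E$. Thus $\bar u$ is strictly sign-stationary.

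Apply Theorem 7.5 to a countable dense set of such points. Over the boundary of the projection, the sections of $\mathcal K$ are single points, so these points are dense in $\operatorname{gph}S$. Inner limits are closed. Hence $\operatorname{gph}S\subset\operatorname{Liminf}\Sigma(D_k)$ almost surely.

Conversely, every cluster point of local solutions lies in $\mathcal K$. It solves the lower level by Lemma 3.2 over the interior of the projection, and trivially over its boundary. □

The finite problems in Corollary 7.7 are linear, so they are partially calm at all their local solutions [10, 17]. Points satisfying the exact conditions of [8] for these subproblems therefore accumulate at every feasible point of (1).

We close with an example that can be checked by hand.

**Example 7.8.** Let $T=[-1,1]$, $Y=[-2,2]^2$, and

$$g=y_1\cos t+y_2\sin t-1,\qquad f=-y_1\cos x-y_2\sin x,\qquad F=y_2-x+\tfrac12x^2.$$

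For $|x|<1$, the follower chooses $(\cos x,\sin x)$, with active index $\tau(x)=x$. The function $\Phi(x)=\sin x-x+\frac12x^2$ is strictly convex on this interval, and its only stationary point is $0$.

Equation (7) with $\lambda=1$ gives $Bw=x-1$ and $d=-\cos x$. Every feasible point with $|x|<1$ is therefore strictly sign-stationary. By Theorem 7.1, it is a limit of local solutions for every discretization.

To see these solutions directly, take consecutive grid points $t'<t$ in $(-1,1)$. Put $x=t$, and let $y$ be the vertex at which both constraints are active. A nearby feasible point is obtained in one of two ways. Either $y$ stays fixed and $x$ decreases, or $x$ stays fixed and $y$ moves in the direction $(-\sin t,\cos t)$. Both moves strictly increase $F$. So each such pair of grid points gives a strict local solution.

## 8. Conclusion

Near regular points of a smooth bilevel semi-infinite program with convex lower level, discretization preserves the leader's objective up to $O(h)$ but does not preserve stationarity. Under the stated rank and nondegeneracy conditions, the limits of local solutions are described by a sign condition in which the curvature in the index no longer appears. Fuzzy conditions with $1\ll\rho\ll1/h$ recover stationarity without partial calmness or convexity, and the order $1/h$ is sharp.

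Two questions remain open. For $\ell\ge2$, Theorem 6.1 does not cover local solutions whose basins are much smaller than the mesh. We have also not decided whether grids tailored to a given problem can avoid all spurious limits in the setting of Corollary 7.6 when $\ell\ge2$.
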